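# How to Reduce Multi-Class to Binary Prediction and Keep Every Concave Loss Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online prediction of one of $K$ labels from expert advice. Yaroshinsky, El-Yaniv and Seiden (2004) observed that no general method was known for turning an absolute loss bound into a 0/1 loss bound when $K>2$. They asked how well a multi-class algorithm can do by operating binary algorithms.

We give such a method, and it leaves the bound unchanged. Our master algorithm operates, as a black box, any deterministic binary algorithm with predictions in $[0,1]$. Suppose that the absolute loss of the binary algorithm is bounded by a concave nondecreasing function of the experts' losses. Then, against an oblivious adversary, the expected 0/1 loss of the master is bounded by the *same* function, for every $K$ and every finite sequence. The master makes $O(\log K)$ calls per trial, which is optimal. It *looks ahead*, asking what the binary algorithm would predict after at most two tentative examples. Without look-ahead, a black-box master can be forced to lose a factor of $2(1-1/K)$ in the regret.

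We then extend the result to $[0,1]$-valued losses that are unimodal on a graph. These losses inherit all concave nondecreasing binary bounds if and only if the graph is a forest. The master for this setting makes $O(K^3)$ calls per trial on a path and exponentially many on a general forest.

**Keywords:** online learning, expert advice, multi-class prediction, learning reductions

## 1. Introduction

In online prediction with expert advice a learner faces a sequence of trials. In each trial it hears the advice of $N$ experts, makes a prediction, and pays a loss that depends on the outcome. Nothing is assumed about the source of the advice or of the outcomes. The learner is judged by its *regret*, the amount by which its total loss exceeds the total loss $L^*$ of the best expert.

The theory is sharpest for two labels. There a randomized prediction is a number in $[0,1]$, and its expected 0/1 loss is its absolute loss. With $K>2$ labels the usual approach is to follow a randomly chosen expert, which gives worse constants. For example, Yaroshinsky, El-Yaniv and Seiden (2004) obtain asymptotic regret $C\sqrt{L^*\ln N}$ with $C$ approaching $\sqrt2$ for the absolute loss, but $3/\sqrt2$ for the multi-class 0/1 loss. They point out the lack of a general translation between the two settings. They close by asking how to decompose a multi-class problem into equivalent binary problems, and what regret such a decomposition can achieve online.

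One might expect every decomposition to lose something. Identifying a label takes $\log_2K$ binary questions, and an expert that errs once may be wrong on all of them. Moreover, the answers of a binary algorithm need not be consistent with any distribution on labels.

We show that nothing need be lost. Our master turns each multi-class trial into a short random sequence of binary examples. In expectation, the binary algorithm pays at least as much on these examples as the master pays on the trial. At the same time, every expert pays at most as much on them as it pays on the trial. Hence any guarantee

$$\text{loss of the binary algorithm}\;\le\; f(\text{losses of the experts}),$$

with $f$ concave and nondecreasing, holds for the expected loss of the master against an oblivious adversary. Bounds of the form $L^*+C\sqrt{L^*\ln N}+C'\ln N$ are of this kind, as are bounds with prior weights on the experts. The master knows neither $f$ nor the experts. It only needs to be able to run the binary algorithm on tentative examples and then discard them.

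The same technique applies to losses that are unimodal on a line, such as ordinal, hierarchical and pricing losses. Among all graphs on which unimodality can be defined, it works exactly for forests. On any other graph, some binary bound is out of reach for every algorithm, black-box or not.

## 2. Problem definition, related work and our results

Let $\mathcal D=\{1,\dots,K\}$, $K\ge2$, be the set of labels, and let $X$ be any set of instances. An *expert* is a function $h:X\to\mathcal D$. In the classical game the instance is the advice vector and the experts $h_1,\dots,h_N$ are its coordinates.

In trial $t=1,\dots,T$, algorithm ALG receives $x_t$ and draws a label $\hat y_t$. It then learns a loss function $\ell_t:\mathcal D\to[0,1]$. For the 0/1 loss, $\ell_t(a)=\mathbf 1[a\ne y_t]$, where $y_t$ is the outcome. We write

$$L_{\rm ALG}=\sum_t\ell_t(\hat y_t),\qquad L_h=\sum_t\ell_t(h(x_t)),\qquad L_j=L_{h_j},\qquad L^*=\min_jL_j .$$

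The adversary is oblivious, meaning that it fixes the sequence in advance.¹

A *binary example* is a triple $(x,S,b)$ with $x\in X$, $S\subseteq\mathcal D$ and $b\in\{0,1\}$. It stands for the question "is the label in $S$?" together with the answer $b$. On this example expert $h$ advises $\mathbf 1[h(x)\in S]$.

A *binary algorithm* $B$ is a deterministic map from a finite history of examples and a pair $(x,S)$ to a prediction in $[0,1]$.² An ordinary binary expert advice algorithm is such a map, one that looks only at the advice bits and the past answers. For a sequence of examples, let $M_B$ and $M_h$ be the total absolute losses of $B$ and of $h$. Put $M_j=M_{h_j}$ and $M^*=\min_jM_j$.

A *concave bound* is a concave function $f:[0,\infty)^N\to\mathbb R$ that is nondecreasing in each coordinate. We say that $B$ *attains* $f$ if $M_B\le f(M_1,\dots,M_N)$ on every finite sequence of examples. Similarly, ALG attains $f$ if $E[L_{\rm ALG}]\le f(L_1,\dots,L_N)$ on every finite sequence of trials.

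A *master* has no access to the experts and uses $B$ only through *calls*. A call evaluates $B$ on one history and one pair $(x,S)$. The master keeps a *transcript*, which is initially empty, and appends finitely many examples to it after each trial.

**Definition 2.1.** A master is *lossless* for a family of loss functions if, for every $B$, every sequence of trials with losses in the family, and every $h:X\to\mathcal D$,

$$E[L_{\rm ALG}]\le E[M_B]\qquad\text{and}\qquad E[M_h]\le L_h, \tag{1}$$

where $M_B$ and $M_h$ are measured on the final transcript.

A lossless master attains every concave bound that $B$ attains. Indeed, by (1), Jensen's inequality and monotonicity,

$$E[L_{\rm ALG}]\le E[f(M_1,\dots,M_N)]\le f(E[M_1],\dots,E[M_N])\le f(L_1,\dots,L_N). \tag{2}$$

### 2.1. Binary algorithms

For each $\beta\in(0,1)$, the algorithm of Vovk (1990), also analyzed by Cesa-Bianchi et al. (1997), satisfies

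$$M_B\le\frac{\ln N+M^*\ln(1/\beta)}{2\ln\frac{2}{1+\beta}} \tag{3}$$

on every sequence. The best choice of $\beta$ depends on $M^*$. Auer, Cesa-Bianchi and Gentile (2002) and Yaroshinsky et al. (2004) adjust it online. Filmus, Hanneke, Mehalel and Moran (2023) characterize the optimal binary loss when a bound on $M^*$ is given.

### 2.2. Multi-class bounds by direct analysis

Following a random expert (Littlestone & Warmuth, 1994) works for any bounded loss. When $L^*$ is unknown, AdaHedge (de Rooij, van Erven, Grünwald, & Koolen, 2014) obtains regret $2\sqrt{L^*\ln N}+O(\ln N)$ in this way. This is the best published constant that we know of for the multi-class game with unknown $L^*$.

Some results suggest that many labels are no harder than two. Brânzei and Peres (2019) show that the optimal loss with a perfect expert does not depend on $K$. They also show that its leading term remains $\log_4N$ when the best expert makes $o(\log N)$ mistakes. Ashkezari and Ben-David (2026) extend the binary rate $\Theta(\sqrt{dT})$, for Littlestone dimension $d$, to arbitrary label sets. Each of these works proves a particular bound by a direct argument.

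### 2.3. Reductions to binary classification

Output codes (Dietterich & Bakiri, 1995; Allwein, Schapire, & Singer, 2000) bound the multi-class error by a multiple of the binary error. Later reductions bound the regret instead. The closest to our work is the error-correcting tournament of Beygelzimer, Langford and Ravikumar (2009). It takes $O(\log K)$ time, and its multi-class regret is at most $5.5$ times the average binary regret. That guarantee concerns a fixed distribution and compares with the Bayes classifier.³

Lin and Li (2012) reduce ordinal losses to threshold questions, assuming convex losses or mutually consistent answers. Cutkosky and Orabona (2018) give adversarial black-box reductions between online linear problems. These add up the regrets of the coordinates and lose a constant factor when enforcing constraints.

### 2.4. Our results

Our first master is called "look-ahead splitting", or LAS. It is lossless for the 0/1 loss (Theorem 4.1). Our second master, ULAS, is lossless for unimodal losses on a forest, and no other graph admits a lossless master (Theorem 5.1). Section 6 shows that look-ahead, $\log_2K$ calls, nearly two examples per trial, and concavity are all needed. Table 1 summarizes the guarantees.

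*Table 1.* Expected loss guarantees for $K$ labels. None requires advance knowledge of $L^*$.

| Algorithm | Loss | Guarantee | Calls per trial |
|---|---|---|---|
| WMVP (Yaroshinsky et al., 2004) | 0/1 | regret $\approx2.12\sqrt{L^*\ln N}$ for large $L^*$ | not a reduction |
| AdaHedge (de Rooij et al., 2014) | bounded | regret $2\sqrt{L^*\ln N}+O(\ln N)$ | not a reduction |
| LAS with any $B$ | 0/1 | every concave bound of $B$ | $O(\log K)$ |
| ULAS with any $B$ | unimodal on a forest | every concave bound of $B$ | $O(4^K)$; $O(K^3)$ on a path |
| Either, with $B$ of Lemma A.1 | as above | regret $\sqrt{2(L^*+1)\ln N}+2\ln N$ | as above |

We do not determine the optimal binary constant. Any improvement of it that takes the form of a concave bound carries over to all these losses.

Three ingredients have precedents. Predicting by examining each hypothetical outcome is standard in minimax algorithms (Littlestone, 1988). Brânzei and Peres (2019) give each label just enough probability to cover the loss that a potential function does not pay for, and our "debts" play that role for a black box. Discarding labels that lose a comparison is the idea of the filter tree (Beygelzimer et al., 2009). The new ingredient is the splitting construction of the next section.

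## 3. Lessons and the splitting lemma

Throughout this section we fix a trial, with its instance $x$ and the current transcript $H$. We omit $x$ from the examples.

A *lesson* is a finite, possibly empty, sequence $s=((S_1,b_1),\dots,(S_m,b_m))$. Let $B(s;S)$ be the prediction of $B$ on $(x,S)$ when its history is $H$ followed by $s$. The *cost* of $s$ and its *load* on a label $a$ are

$$c(s)=\sum_{i=1}^m\big|B(s_{<i};S_i)-b_i\big|,\qquad w_s(a)=\sum_{i=1}^m\big|\mathbf 1[a\in S_i]-b_i\big| .$$

Appending $s$ to the transcript increases $M_B$ by $c(s)$ and $M_h$ by $w_s(h(x))$.

A *plan* $\sigma$ is a finitely supported distribution over lessons. Its cost $c(\sigma)$ and load $w_\sigma$ are the corresponding expectations. A plan *serves* a set $V\subseteq\mathcal D$ if its load is $0$ on $V$ and at most $1$ everywhere. It then also serves every subset of $V$. The *debt* of a plan is

$$d(\sigma)=1-c(\sigma),$$

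which may be negative.

To see the purpose of these definitions, suppose that on outcome $y$ the master uses a plan $\sigma_y$ that serves $\{y\}$. Then no expert is charged more than its 0/1 loss in expectation. If the master also predicts $y$ with probability at least $d(\sigma_y)$, its expected loss is at most $c(\sigma_y)$. So we need plans whose positive debts add up to at most $1$, whatever $B$ does.

Call $\tau$ a *half plan* for $V$ if its load is $0$ on $V$ and at most $1/2$ everywhere.

**Lemma 3.1** (*Splitting*). *Let $\tau$ be a half plan for $V$, and let $V$ be the disjoint union of $V_1$ and $V_2$. Define two plans. Each draws a lesson from $\tau$ and then appends one example, chosen by an independent fair coin:*

- *$\sigma_1$ appends $(V_1,1)$ or $(V_2,0)$;*
- *$\sigma_2$ appends $(V_1,0)$ or $(V_2,1)$.*

*Then $\sigma_1$ serves $V_1$, $\sigma_2$ serves $V_2$, and*

$$d(\sigma_1)+d(\sigma_2)=1-2c(\tau). \tag{4}$$

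**Proof:** The example appended by $\sigma_1$ has expected load $0$ on $V_1$, $1$ on $V_2$, and $1/2$ outside $V$. The load of $\tau$ is $0$ on $V$ and at most $1/2$ outside $V$. Hence $\sigma_1$ serves $V_1$. By symmetry $\sigma_2$ serves $V_2$.

Fix a lesson $s$ and a set $S\in\{V_1,V_2\}$. Both plans ask $S$ after $s$ with probability $\tau(s)/2$, and they give opposite answers. The prediction $q=B(s;S)$ is the same in both, so the two losses add up to $q+(1-q)=1$. Therefore $c(\sigma_1)+c(\sigma_2)=2c(\tau)+1$, which is (4). □

We use two kinds of half plan.

*Halving.* Suppose that $\sigma$ serves $V$. Let $\tau$ follow $\sigma$ with probability $1/2$ and be the empty lesson otherwise. Then $\tau$ is a half plan for $V$, and

$$1-2c(\tau)=d(\sigma). \tag{5}$$

Thus halving and then splitting divides the debt of a set exactly between its two parts. The loads stay at most $1$ however often this is repeated.

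*Fences.* Repeated halving produces long lessons. To keep them short we use a half plan that needs no predecessor. Let $F(S)$ be the prediction of $B$ on $(x,S)$ with history $H$, except that we set $F(\emptyset)=0$ and $F(\mathcal D)=1$. For $P\subsetneq Q\subseteq\mathcal D$, the *fence* $\tau_{P,Q}$ is the one-example lesson $(P,0)$ or $(Q,1)$, with probability $1/2$ each. Here $(\emptyset,0)$ and $(\mathcal D,1)$ are replaced by the empty lesson. The fence has load $0$ on $Q\setminus P$ and $1/2$ elsewhere, and

$$1-2c(\tau_{P,Q})=F(Q)-F(P). \tag{6}$$

We assume neither monotonicity nor additivity of $F$.

**Lemma 3.2** (*Blocks*). *Let $P\subsetneq Q\subseteq\mathcal D$, and let $V_1,\dots,V_m$ be a partition of $Q\setminus P$ with $m\in\{2,3\}$. There are plans $\sigma_r$ serving $V_r$, for $r=1,\dots,m$, such that*

$$\sum_{r=1}^m d(\sigma_r)=F(Q)-F(P).$$

*Each plan uses at most $m$ examples, and at most $2$ in expectation. All the debts can be computed with at most $16$ calls, on histories that extend $H$ by at most $m-1$ examples.*

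**Proof:** For $m=2$, split the fence $\tau_{P,Q}$ and use (4) and (6). Two calls evaluate $F(P)$ and $F(Q)$. Four more evaluate the two questions after each lesson of the fence.

For $m=3$, first apply the case $m=2$ to the parts $V_1$ and $V_2\cup V_3$, obtaining plans $\sigma_1$ and $\sigma'$. Then halve $\sigma'$ and split it into $\sigma_2$ and $\sigma_3$. By (4) and (5), $d(\sigma_2)+d(\sigma_3)=d(\sigma')$. These two plans use at most $3$ examples, and at most $\frac12\cdot2+1=2$ in expectation. The halved plan is supported on at most five lessons, so ten further calls suffice. □

## 4. The LAS algorithm—0/1 loss setting

Lemma 3.2 gives debts with the right sum, but some may be negative, and then the positive ones add up to too much. LAS resolves this as follows. A label served by a plan of negative debt needs no probability at all. LAS sets such labels aside and regroups the remaining ones.

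Write $[i]=\{1,\dots,i\}$ and $(i,j]=[j]\setminus[i]$. In each trial LAS defines a search tree. A *node* consists of an interval $(i,j]$, a nonempty set $A\subseteq(i,j]$ of *live* labels, and a *reserve plan* for each live label. The *mass* of the node is $\mu=F([j])-F([i])$.

At the root the interval is $(0,K]$, all labels are live, and every reserve plan is the empty lesson. The routine EXPAND of figure 1 produces the children of a node. To *settle* a label $a$ is to assign it a probability $p_a$ and a plan $\sigma_a$.

> **EXPAND**(node with interval $(i,j]$, live set $A$ and mass $\mu$)
>
> Let $n=|A|$ and $m=\min\{n,4\}$.
>
> 1. **If** $n=1$, settle the live label with probability $\mu$ and its reserve plan, and **stop**.
> 2. By a fixed rule, cut $(i,j]$ into consecutive intervals $V_1,\dots,V_m$, each containing $\lfloor n/m\rfloor$ or $\lceil n/m\rceil$ live labels.
> 3. Obtain plans $\rho_r$ serving $V_r$ from Lemma 3.2. If $m\le3$, apply the lemma with $P=[i]$ and $Q=[j]$. If $m=4$, let $k=\max V_2$ and apply it separately to $(i,k]=V_1\cup V_2$ and to $(k,j]=V_3\cup V_4$.
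> 4. **If** some $d(\rho_r)<0$, take the first such $r$. Settle the live labels of $V_r$ with probability $0$ and plan $\rho_r$. Create one child, with the same interval and reserve plans, and with live set $A\setminus V_r$.
> 5. **Else, if** $m\le3$, settle the live label of each $V_r$ with probability $d(\rho_r)$ and plan $\rho_r$.
> 6. **Else** create two children, with intervals $(i,k]$ and $(k,j]$. Each keeps the live labels in its interval. The live labels of $V_r$ receive $\rho_r$ as their new reserve plan.

*Figure 1.* The EXPAND routine.

The master, given in figure 2, never builds the whole tree. It expands one path in order to predict and one path in order to train.

> **LAS**($B$)
>
> **Initialize** the transcript $H$ to be empty. **For** $t=1,2,\dots$
>
> - **Receive** $x_t$ and start at the root.
> - **Descend.** At a node with one child, move to that child. At a node with two children, choose one with probability proportional to its mass.
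> - **Predict.** At a childless node of mass $\mu$, output the live label $a$ with probability $p_a/\mu$.
> - **Receive** $y_t$. Starting from the root, follow the nodes in which $y_t$ is live until it is settled.
> - **Train.** Draw a lesson from $\sigma_{y_t}$ and append it to $H$.

*Figure 2.* The LAS algorithm.

**Lemma 4.1** (*Allocation*). *In the full tree every label $a$ is settled exactly once. Its plan $\sigma_a$ serves $\{a\}$, and*

$$p_a\ge\max\{0,d(\sigma_a)\},\qquad\sum_{a\in\mathcal D}p_a=1 .$$

*LAS predicts $a$ with probability $p_a$.*

**Proof:** Call a node *sound* if $\mu\ge0$ and each live label is served by its reserve plan, with debt at most $\mu$. The root is sound, since its mass and the debt of the empty lesson both equal $1$.

We prove by induction on $n$ that the subtree of a sound node consists of sound nodes, and settles each live label once, as the lemma requires, with total probability $\mu$.

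- In step 1 this is the definition of soundness.
- In step 4 the settled labels have $p_a=0>d(\rho_r)$. The child has a smaller, nonempty live set, the same mass and the same reserve plans. It is therefore sound, and the induction hypothesis applies.
- In step 5 each $V_r$ contains exactly one live label. The debts are nonnegative, and by Lemma 3.2 they add up to $\mu$.
- In step 6 the masses of the children are $F([k])-F([i])$ and $F([j])-F([k])$, which add up to $\mu$. By Lemma 3.2 they equal $d(\rho_1)+d(\rho_2)$ and $d(\rho_3)+d(\rho_4)$. All four debts are nonnegative, so each is at most the mass of the corresponding child. Both children are therefore sound, and both have fewer live labels.

Finally, by induction on the depth, the descent reaches each node with probability equal to its mass. In particular it reaches only nodes of positive mass, and it outputs $a$ with probability $p_a$. □

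**Lemma 4.2** (*Depth*). *Every path from the root has at most $\log_{7/6}K+3$ nodes.*

**Proof:** A child of a node with $n\ge4$ live labels has at most $n-\lfloor n/4\rfloor\le6n/7$ live labels. So a path has at most $\log_{7/6}K$ nodes with $n\ge4$. Since $n$ strictly decreases along the path, at most three of its nodes have $n\le3$. □

**Theorem 4.1.** *LAS is lossless for the 0/1 loss. Hence it attains every concave bound attained by $B$.*

*In each trial it makes $O(\log K)$ calls, on histories that extend the transcript by at most two examples. It appends at most three examples to the transcript, and at most two in expectation.*

**Proof:** Condition on the transcript at the start of trial $t$. By Lemma 4.1,

$$\Pr[\hat y_t\ne y_t]=1-p_{y_t}\le1-d(\sigma_{y_t})=c(\sigma_{y_t}).$$

The right-hand side is the expected increase of $M_B$. Since $\sigma_{y_t}$ serves $\{y_t\}$, the expected increase of $M_h$ is

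$$w_{\sigma_{y_t}}(h(x_t))\le\mathbf 1[h(x_t)\ne y_t].$$

Taking expectations and summing over $t$ gives (1), and (2) transfers the concave bounds.

Every plan used is either the empty lesson or comes from Lemma 3.2, which gives the bounds on lengths. LAS expands two paths, with at most $32$ calls per node. Lemma 4.2 therefore bounds the number of calls. □

**Corollary 4.1.** *Fix $N$. In the classical expert advice game with the 0/1 loss, the set of attainable concave bounds is the same for all $K\ge2$.*

**Proof:** Suppose that ALG attains $f$ for some $K$. Restrict the advice and the outcomes to the labels $1$ and $2$, and read these as the bits $0$ and $1$. Let $B$ output the probability that ALG predicts $2$, given the sequence so far. The absolute loss of $B$ is at most the expected 0/1 loss of ALG, so $B$ attains $f$. By Theorem 4.1, LAS then attains $f$ for any number of labels. □

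Lemma A.1 in the appendix gives a finite sequence form of the binary constant $\sqrt2$. Its bound is concave, so Theorem 4.1 applies to it.

**Corollary 4.2.** *For all $N,K\ge2$, LAS with the binary algorithm of Lemma A.1 satisfies, on every sequence,*

$$E[L_{\rm LAS}]-L^*\le\sqrt{2(L^*+1)\ln N}+2\ln N .$$

This answers the closing question of Yaroshinsky et al. (2004). Operating a binary algorithm improves on their 0/1 loss bound, and it recovers their absolute loss constant in full.

**Remark.** The pool of experts may be infinite. Suppose that $M_B-M_h\le R(n)$ for every $h$ in a class $\mathcal H$ and every sequence of $n$ examples, where $R$ is concave and nondecreasing. The transcript has expected length at most $2T$. So (1) and Jensen's inequality give $E[L_{\rm LAS}]-L_h\le R(2T)$ for all $h\in\mathcal H$. Thus bounds that depend on the number of trials also transfer, but with that number doubled.

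## 5. The ULAS algorithm—unimodal loss setting

Let $G$ be a graph on $\mathcal D$. A loss function $\ell:\mathcal D\to[0,1]$ is *unimodal on $G$* if each level set

$$Y_\theta=\{a:\ell(a)\le\theta\},\qquad 0\le\theta<1,$$

is nonempty and connected in $G$.⁴ The adversary may choose any such function in each trial.

On the path $1,2,\dots,K$ the unimodal losses include:

- the 0/1 loss and the absolute loss $|a-y|/K$;
- the tolerance loss $\mathbf 1[|a-y|>r]$;
- losses that vanish at $y$ and increase with the height of the lowest common ancestor of $a$ and $y$ in a taxonomy, with the leaves numbered from left to right;
- the revenue $(y-a\mathbf 1[a\le y])/K$ forgone by posting price $a/K$ to a buyer whose value $y/K$ is then revealed.

Trees give further examples. One is classification with an option to abstain at a fixed cost, where $G$ is a star whose center means "abstain".

Assume that $G$ is a forest. Let $\mathcal C$ be the family of all subsets of $\mathcal D$. If $G$ is the path above, let $\mathcal C$ consist only of the sets $[0],\dots,[K]$. In each trial ULAS forms a *catalogue* of the following plans:

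- for each nonempty $Q\in\mathcal C$, the lesson $(Q,1)$, taken to be empty if $Q=\mathcal D$; it serves $Q$ and has debt $F(Q)$;
- for each $P\subsetneq W\subsetneq Q$ in $\mathcal C$, the two plans of Lemma 3.2 for the parts $W\setminus P$ and $Q\setminus W$.

For a nonempty connected set $Y$, let $\sigma_Y$ be a plan of least debt among the plans in the catalogue that serve $Y$. There is such a plan, because the empty lesson serves every set. Put $d(Y)=d(\sigma_Y)$.

**Lemma 5.1** (*Packing*). *If $Y_1,\dots,Y_m$ are pairwise disjoint, nonempty and connected, then $\sum_rd(Y_r)\le1$.*

**Proof:** We may assume $m\ge1$. There is a chain $\emptyset=P_0\subsetneq\dots\subsetneq P_m=\mathcal D$ in $\mathcal C$ with $Y_r\subseteq P_r\setminus P_{r-1}$. In general, take $P_r=Y_1\cup\dots\cup Y_r$ for $0<r<m$. On the path, number the sets from left to right and take $P_r=[\max Y_r]$ for $0<r<m$.

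By Lemma 3.2, for $1\le r<m$,

$$d(Y_r)+d(Y_{r+1})\le F(P_{r+1})-F(P_{r-1}).$$

If $m$ is even, add these inequalities for $r=1,3,\dots,m-1$. If $m$ is odd, add them for $r=2,4,\dots,m-1$, together with $d(Y_1)\le F(P_1)$. In both cases the right-hand sides telescope to $F(\mathcal D)=1$. □

The next proof is the classical greedy duality argument for subtrees of a tree (cf. Frank, 1976). It is the only step that needs $G$ to be a forest.

**Lemma 5.2** (*Covering*). *There is a probability distribution $p$ on $\mathcal D$ with $p(Y)\ge d(Y)$ for every nonempty connected $Y$.*

**Proof:** Root each component of $G$. Every nonempty connected set has a unique vertex of least depth, which we call its *top*. Process the vertices in order of decreasing depth, and set

$$u(v)=\max\Big\{0,\ \max_{Y\text{ with top }v}\big(d(Y)-u(Y\setminus\{v\})\big)\Big\},$$

where $u(Z)=\sum_{z\in Z}u(z)$. Then $u(Y)\ge d(Y)$ for every nonempty connected $Y$. Moreover, if $u(v)>0$, then some connected set $Y_v$ with top $v$ has $u(Y_v)=d(Y_v)$.

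Now scan the vertices in order of increasing depth. Select $Y_v$ whenever $u(v)>0$ and $v$ lies in no set selected earlier.

The selected sets are disjoint. To see this, suppose that $Y_v$ shares a vertex $z$ with an earlier set $Y_{v'}$. Both $v$ and $v'$ lie on the path from $z$ to the root, and $v'$ is no deeper than $v$. So $v$ lies on the path from $z$ to $v'$. That path is contained in $Y_{v'}$, so $Y_v$ would not have been selected.

The selected sets also cover the support of $u$. By Lemma 5.1,

$$u(\mathcal D)=\sum_{\text{selected}}u(Y_v)=\sum_{\text{selected}}d(Y_v)\le1 .$$

Adding the remaining mass $1-u(\mathcal D)$ to any label gives $p$. □

> **ULAS**($B,G$)
>
> **Initialize** the transcript $H$ to be empty. **For** $t=1,2,\dots$
>
> - **Receive** $x_t$ and compute the debts of the plans in the catalogue.
> - **Predict** by drawing from the distribution $p$ of Lemma 5.2.
> - **Receive** $\ell_t$. Draw $\theta$ uniformly from $[0,1)$ and let $Y_\theta=\{a:\ell_t(a)\le\theta\}$.
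> - **Train.** Draw a lesson from $\sigma_{Y_\theta}$ and append it to $H$.

*Figure 3.* The ULAS algorithm.

**Theorem 5.1.** *For a graph $G$ on $\mathcal D$, the following are equivalent.*

1. *$G$ is a forest.*
2. *There is a lossless master for the losses that are unimodal on $G$.*
3. *For every $N$, every concave bound attained by a binary expert advice algorithm is also attained, for these losses, by some algorithm. That algorithm may see the advice and need not be a master.*

*If $G$ is a forest, ULAS is lossless and appends at most two examples per trial. It makes $O(4^K)$ calls per trial, and $O(K^3)$ if $G$ is a path.*

**Proof:** $(1\Rightarrow2)$. Condition on the transcript at the start of trial $t$. Since $\ell_t(a)=\Pr_\theta[a\notin Y_\theta]$, Lemma 5.2 gives

$$E[\ell_t(\hat y_t)]=E_\theta\big[1-p(Y_\theta)\big]\le E_\theta\big[c(\sigma_{Y_\theta})\big].$$

The right-hand side is the expected increase of $M_B$. For $a=h(x_t)$, the expected increase of $M_h$ is

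$$E_\theta\big[w_{\sigma_{Y_\theta}}(a)\big]\le\Pr\nolimits_\theta[a\notin Y_\theta]=\ell_t(a).$$

Taking expectations and summing over $t$ shows that ULAS is lossless.

Every plan in the catalogue uses at most two examples, and its debt takes $O(1)$ calls. There are at most $4^K$ triples $P\subsetneq W\subsetneq Q$, and $O(K^3)$ on a path.

$(2\Rightarrow3)$. This is inequality (2).

$(3\Rightarrow1)$. Suppose that $G$ contains a cycle. Cut the cycle into three nonempty arcs $C_1,C_2,C_3$. Each arc is connected, and so is the union of any two.

Take $N=3^m$ experts, indexed by $e\in\{1,2,3\}^m$, and play $m$ phases of two trials each. Throughout phase $k$, expert $e$ advises a vertex of $C_{e_k}$. For each phase, draw independently a uniformly random ordered pair $(r_k,s_k)$ of distinct elements of $\{1,2,3\}$.

- In the first trial, the loss is $0$ on the two arcs other than $C_{r_k}$, and $1$ elsewhere.
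- In the second trial, the loss is $0$ on $C_{s_k}$, and $1$ elsewhere.

These losses are unimodal on $G$, and expert $(s_1,\dots,s_m)$ has total loss $0$. Given the past, every label has expected loss at least $1/3$ in the first trial and at least $1/2$ in the second. So for every algorithm there is a sequence with $L^*=0$ on which its expected loss is at least $5m/6$.

On the other hand, the binary bound (3) is concave. For $\beta=1/100$, $N=3^m$ and $M^*=0$, its value is less than $0.81m<5m/6$. This bound is therefore not attained. □

In particular, the regret bound of Corollary 4.2 holds for ULAS on every forest.

## 6. Lower bounds

We first show that the resources used by LAS are needed. Say that a master has *no look-ahead* if, before predicting in trial $t$, it calls $B$ only on histories whose instances are among $x_1,\dots,x_{t-1}$. Such a master may still run many copies of $B$ and choose its questions adaptively.

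**Proposition 6.1.** *Consider masters for the 0/1 loss.*

1. *For every master with no look-ahead and every $T$, there are an expert $h$, a binary algorithm with $M_B-M_h\le R:=T/2$ on all sequences of examples, and a sequence of $T$ trials on which $E[L_{\rm ALG}]-L_h\ge2(1-1/K)R$.*
2. *A lossless master makes at least $\lceil\log_2K\rceil$ calls in a trial, in the worst case.*
3. *A lossless master appends at least $2(1-1/K)$ examples per trial in expectation, in the worst case.*

**Proof:** For the first claim, let $X=\{1,\dots,T\}$ and draw $h:X\to\mathcal D$ uniformly at random. Put $x_t=t$ and $y_t=h(t)$, so that $L_h=0$. Let $B$ predict $1/2$ on $(x,S)$ if its history contains no example with instance $x$, and $\mathbf 1[h(x)\in S]$ otherwise. It departs from $h$ at most once per instance, so $M_B-M_h\le T/2$.

Everything the master sees before predicting in trial $t$ is independent of $h(t)$. Its expected loss, averaged over $h$, is therefore $(1-1/K)T$. Some fixed $h$ forces at least this much.

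For the second claim, let $B$ copy a single expert, and consider one trial in which that expert is correct. By (1), $E[L_{\rm ALG}]\le E[M_B]=E[M_h]\le0$. So the master must identify the expert's label with probability one. There are $K$ possible labels, and each call returns one bit.

For the third claim, let $B$ always predict $1/2$, so that $M_B$ is half the length of the transcript. On uniformly random outcomes the master's expected loss is $(1-1/K)T$. The claim now follows from (1). □

Finally, Corollary 4.1 is false without concavity.

**Proposition 6.2.** *For $N=3$ there is a nondecreasing function $f$, with values in $[0,\infty]$, that is attained for two labels but not for three.*

**Proof:** Let $Z$ be the set of vectors that lie coordinatewise below a permutation of $(0,1,1)$. Let $f=1/2$ on $Z$ and $f=\infty$ elsewhere.

With two labels, if exactly one outcome keeps the experts' loss vector in $Z$, predict that outcome. Otherwise flip a fair coin. Each expert errs under one of the two outcomes. So both outcomes keep the vector in $Z$ only when the vector is zero and the experts disagree, and this happens at most once. As long as the vector stays in $Z$, the expected loss is therefore at most $1/2$.

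With three labels, let the experts advise three different labels in the first trial. Some outcome makes the algorithm err with probability at least $2/3$, and the resulting loss vector lies in $Z$. □

## 7. Concluding remarks

For concave bounds in terms of the experts' losses, the multi-class 0/1 game and the binary game are equivalent. The search for tight bounds of this kind can therefore be confined to two labels.

Several questions remain open. Theorem 5.1 classifies the loss families that are defined by a graph. Which other finite families admit a lossless master? On a path, ULAS makes $O(K^3)$ calls per trial, and we do not know whether polylogarithmically many suffice. Finally, LAS needs a third example in some lessons, while ULAS never does. Is there a lossless master for the 0/1 loss that makes $O(\log K)$ calls and never uses more than two examples in a trial?

## Appendix A: A finite sequence binary bound

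The constant $\sqrt2$ below is that of Yaroshinsky et al. (2004). The finite sequence form follows from standard tools: the prediction rule of Vovk (1990), the self-confident tuning of Auer et al. (2002), and the mix loss argument used by de Rooij et al. (2014). We include the proof for completeness.

**Lemma A.1.** *For $N\ge2$ there is a binary expert advice algorithm that satisfies, on every sequence,*

$$M_B\le M^*+\sqrt{2(M^*+1)\ln N}+2\ln N .$$

**Proof:** Let $A_i$ and $M_{j,i}$ be the losses of the algorithm and of expert $j$ after $i$ examples. For example $i$, put

$$\eta_i=\sqrt{\frac{2\ln N}{A_{i-1}+1}},\qquad\beta=e^{-\eta_i}.$$

Give expert $j$ weight proportional to $\beta^{M_{j,i-1}}$, and let $r$ be the fraction of the weight that advises $1$. Define

$$g_i(0)=-\frac{\ln(1-r+r\beta)}{\eta_i},\qquad g_i(1)=-\frac{\ln(r+(1-r)\beta)}{\eta_i}.$$

Both are nonnegative. The arguments of the two logarithms add up to $1+\beta$. By the inequality of arithmetic and geometric means, and since $\ln\cosh z\le z^2/2$,

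$$g_i(0)+g_i(1)\ge\frac2{\eta_i}\ln\frac2{1+\beta}=1-\frac2{\eta_i}\ln\cosh\frac{\eta_i}2\ge1-\frac{\eta_i}4 .$$

The first inequality also shows that the sum is positive. The algorithm predicts $g_i(0)/(g_i(0)+g_i(1))$. On answer $b_i$ its loss is $a_i=g_i(b_i)/(g_i(0)+g_i(1))$. Hence

$$a_i\le g_i(b_i)+\frac{\eta_ia_i}{4}. \tag{7}$$

Let $\Phi_i(\eta)=-\frac1\eta\ln\big(\frac1N\sum_je^{-\eta M_{j,i}}\big)$, so that $\Phi_0=0$ and $g_i(b_i)=\Phi_i(\eta_i)-\Phi_{i-1}(\eta_i)$. By the power mean inequality, $\Phi_i$ is nonincreasing in $\eta$. The sequence $\eta_i$ is also nonincreasing. So, after $n$ examples,

$$\sum_{i=1}^ng_i(b_i)\le\Phi_n(\eta_n)\le M^*+\frac{\ln N}{\eta_n}\le M^*+\sqrt{\frac{(A_n+1)\ln N}2}. \tag{8}$$

Since $A_i\le A_{i-1}+1$, we have $a_i/\sqrt{A_{i-1}+1}\le2(\sqrt{A_i}-\sqrt{A_{i-1}})$. Therefore $\frac14\sum_i\eta_ia_i\le\sqrt{(A_n\ln N)/2}$. Together with (7) and (8), this gives

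$$A_n\le M^*+\sqrt{2(A_n+1)\ln N}. \tag{9}$$

Solving this quadratic inequality yields $\sqrt{A_n+1}\le\sqrt{M^*+1}+\sqrt{2\ln N}$. Substituting into (9) completes the proof. □

## Notes

1. Averaging the master's prediction probabilities over its earlier coin flips gives probabilities that depend only on the sequence so far. The resulting forecaster satisfies our bounds on every sequence, hence also against an adversary that reacts to those probabilities. It is not computationally efficient.
2. A randomized binary algorithm is covered by taking its probability of predicting $1$.
3. Beygelzimer et al. also prove a lower bound of $2$ on the regret ratio in their model. That ratio is measured per binary example. We compare total losses and use up to two examples per trial on average, so there is no conflict.
4. Nonemptiness means that $\min_a\ell(a)=0$. Subtracting the minimum from a loss function does not change the regret and can only reduce $L^*$.
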